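# The Oracle Property in Functional Linear Regression from a Minimal Number of Planned Readings per Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional linear regression with a coefficient function that vanishes on an unknown region, when each predictor curve is read at only $m$ times chosen by the investigator. The coefficient function has Sobolev smoothness $r>3/2$, and the unknown covariance has ill-posedness of order $a>1/2$; both orders are known. For $m\ge\lfloor a+1/2\rfloor+2$ we construct an estimator that vanishes on the whole null region with probability tending to one and has a centered, studentized normal limit elsewhere. Suppose that the readings are exact and that the covariance is locally of Matérn type at finitely many prespecified non-null points. At those points, $\lfloor a+1/2\rfloor+2$ readings give the rate of an oracle who sees the complete curves and knows the covariance and the null region. With one reading fewer this rate cannot be attained uniformly, even if the times adapt to earlier subjects. For Ornstein–Uhlenbeck predictors the minimal number is three. We also determine the best rates over such schedules for all larger $m$ and every bounded level of measurement error.

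*Key words and phrases:* Functional linear regression, null region, oracle property, sampling design, wavelets.

## 1. Introduction

When an outcome is related to a trajectory, one wants to know which periods have no effect and how large the effect is in the others. Consider the centered model

$$Y_i=\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n,$$

with null region $\mathcal T=\{t:\beta(t)=0\}$.

James, Wang and Zhu (2009) proposed estimates of $\beta$ with exact zeros. Zhou, Wang and Wang (2013, Theorem 2) proved an oracle property, in the sense of Fan and Li (2001), for a group SCAD estimator with $k$ spline knots. It vanishes on $\mathcal T$ with probability tending to one, and it is asymptotically normal at rate $(k/n)^{1/2}$ off $\mathcal T$. The limit is centered if $k^{2r}/n\to\infty$, where $\beta$ has $r\ge3$ bounded derivatives. Lin et al. (2017) gave a one-stage method, Cao et al. (2023) treated several predictors, and Hu and Cao (2026) treated quantiles.

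The theorem of Zhou, Wang and Wang rests on two idealizations. It uses complete curves, and it requires the eigenvalues of $(k/n)Z^TZ$ to stay away from zero, where $Z$ is the spline design matrix. For i.i.d. curves with $E\int X^2<\infty$ and evenly spaced knots, this matrix has trace $O_p(1)$, so the requirement fails.

Discretely observed predictors were studied by Yao, Müller and Wang (2005) and Zhou, Yao and Zhang (2023). Yan and Yao (2026a,b) obtained minimax rates in global losses for noisy readings at random times. In their setting the complete-curve rate requires $m$ to grow as a power of $n$. Ji and Müller (2017) chose reading times to optimize prediction. We know of no result giving the number of readings that the oracle property requires.

We remove both idealizations, for readings

$$W_{ij}=X_i(T_{ij})+\sigma\xi_{ij},\qquad j=1,\dots,m,$$

whose times can be planned. The benchmark is the pointwise minimax rate for complete curves,

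$$\rho_*=n^{-(r-1/2)/(2r+2a)}$$

(Johannes and Schenk (2009)). Under the conditions of Section 3, we attain it at any fixed finite set of non-null target points with $\lfloor a+1/2\rfloor+2$ exact readings per curve, and we show that this number is minimal. The same data identify the null region and give normal limits at all other non-null points. The errors need not be Gaussian, $\mathcal T$ need not be a finite union of intervals, and no undersmoothing is used.

Several ingredients are borrowed. Estimating a regression from randomly selected coordinates is due to Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) and Hazan and Koren (2012). Subtracting an interpolant before Monte Carlo integration goes back to Bakhvalov (1959); see Kassi and Patilea (2025) for functional data. Kneip, Poß and Sarda (2016) used local differences of the predictor to find points of impact. Like Yan and Yao (2026a), we estimate the covariance from products of distinct readings.

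Section 2 describes the procedure, Section 3 states its properties, and Section 4 discusses their scope. Proofs are in Section 5.

## 2. Estimation of the Null Region and the Coefficient Function

### 2.1. Basis and tuning parameters

Let $q=\lfloor a+1/2\rfloor$ and $m\ge q+2$. Both $m$ and the known level $\sigma\in[0,1]$ may depend on $n$. Let $\mathcal S\subset(0,1)$ be a fixed finite set of targets, possibly empty. Fix integers

$$M>\max\{2a,(4a+2)/(2r-3)\},\qquad N>\max\{r,M+2a+1\}.$$

Let $\{\psi_\lambda\}$ be the orthonormal basis of Cohen, Daubechies and Vial (1993) on $[0,1]$, of class $C^N$ and with at least $N$ vanishing moments. The coarsest scaling functions are counted in the lowest level. At level $|\lambda|=j$, the function $\psi_\lambda$ is supported in an interval $I_\lambda$ of length $\asymp2^{-j}$ with midpoint $t_\lambda$. These intervals have bounded overlap, and $\|\psi_\lambda^{(l)}\|_\infty\lesssim2^{j(l+1/2)}$ for $l\le N$.

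For a function or finite signed measure $f$, put

$$\|f\|_s^2=\sum_\lambda2^{2s|\lambda|}\langle f,\psi_\lambda\rangle^2.$$

For $0\le s<N$ this is an equivalent norm on the Sobolev space $H^s[0,1]$, and $\|\cdot\|_{-s}$ is its dual norm. Since $a>1/2$, point masses satisfy $\sup_t\|\delta_t\|_{-a}<\infty$.

For a power of two $k$, let $V_k$ be the $k$-dimensional span of $\{\psi_\lambda:2^{|\lambda|}<k\}$. Let $\Pi_k$ be the $L^2$ projection on it, and write $\Pi_kf(t)=\langle e_{t,k},f\rangle$. The kernel $e_{t,k}$ integrates to one, is supported within $C/k$ of $t$, and satisfies

$$\|e_{t,k}^{(l)}\|_\infty\lesssim k^{l+1}\quad(l\le N),\qquad \|e_{t,k}\|_s^2\asymp k^{2s+1}\quad(s\ge0).\tag{2.1}$$

For the lower bound, Cauchy–Schwarz gives $\|e_{t,k}\|_0^2\gtrsim k$, while the levels with $2^j<k/R$ contribute only $O(k/R)$.

Put $b_\lambda=2^{a|\lambda|}\psi_\lambda$ and $w(k)=1+\sigma^2k^{2a-1}$. Let $k_0\le k_1$ be the largest powers of two such that

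$$k_0^{2r+2a}\Big\{1+\frac{k_0w(k_0)}m\Big\}\le n,\qquad k_1^{2r+2a}\Big\{1+\frac{w(k_1)}m\Big\}\le n.\tag{2.2}$$

Both left sides are then of order $n$. Let $d\ge k_1$ be a power of two with $d\asymp k_1^{1+1/M}$. The rates $\rho_i=k_i^{1/2-r}$ satisfy

$$\rho_0\asymp\rho_*+(nm)^{-\frac{r-1/2}{2r+2a+1}}+\Big(\frac{\sigma^2}{nm}\Big)^{\frac{r-1/2}{2r+4a}},\qquad \rho_1\asymp\rho_*+\Big(\frac{\sigma^2}{nm}\Big)^{\frac{r-1/2}{2r+4a-1}}.$$

### 2.2. Placement of the readings

Let $\pi$ be the equal mixture of three distributions on the indices of $V_d$. The first is uniform on the indices of $V_{k_0}$, and the second is uniform on those of $V_d$. The third, omitted if $\mathcal S$ is empty, is proportional to

$$\min\Big(\frac{2^{|\lambda|}}{k_1},\frac{k_1}{2^{|\lambda|}}\Big)\sum_{t\in\mathcal S}\big(1+2^{|\lambda|}|t_\lambda-t|\big)^{-2}.\tag{2.3}$$

Its normalizing constant is of order one.

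Each subject receives $B=\lfloor m/(q+2)\rfloor$ independent blocks of $q+2$ times. The blocks are drawn before any data are seen, as follows.

**RP.1** Draw an index $\lambda$ from $\pi$.

**RP.2** Draw $s_0$ with density proportional to $|\psi_\lambda|$. Let $s_1,\dots,s_q$ be the midpoints of $q$ equal parts of $I_\lambda$, with Lagrange polynomials $\ell_1,\dots,\ell_q$. Define

$$\mu_\lambda=\|b_\lambda\|_{L^1}\operatorname{sign}\{\psi_\lambda(s_0)\}\Big\{\delta_{s_0}-\sum_{i=1}^q\ell_i(s_0)\delta_{s_i}\Big\},$$

omitting the sum when $\psi_\lambda$ is a scaling function.

**RP.3** Independently draw $U$ uniformly on $[0,1]$. Read the curve at $s_0,\dots,s_q$ and $U$.

Let $\Lambda_l$ and $U_l$ be the index and the uniform time of block $l$. Let $R_l$ be the combination of its first $q+1$ readings with the weights of $\mu_{\Lambda_l}$, and let $W(U_l)$ be its last reading. For each subject form

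$$z_\lambda=\frac1B\sum_{l=1}^B\frac{1(\Lambda_l=\lambda)}{\pi_\lambda}R_l,\qquad x_\lambda=\frac1B\sum_{l=1}^Bb_\lambda(U_l)W(U_l).$$

### 2.3. Initial estimate and refinement

For $p\in\{k_0,d\}$, let $z_i$ and $x_i$ collect the coordinates of subject $i$ that belong to $V_p$. Put

$$\hat\Gamma=\frac1n\sum_iz_ix_i^T,\qquad \hat\theta=\hat\Gamma^{-1}\frac1n\sum_iz_iY_i,\qquad \tilde\beta_p=\sum_\lambda\hat\theta_\lambda b_\lambda.$$

The inverse is replaced by zero if it does not exist.

**FE.1** With $\tau_n=\rho_0\log n$, estimate the null region by $\hat{\mathcal T}=\{t:|\tilde\beta_{k_0}(t)|\le\tau_n\}$.

**FE.2** Take $(p,k)=(d,k_1)$ if $t$ is within $1/k_1$ of a target, and $(p,k)=(k_0,k_0)$ otherwise. Set

$$\hat\beta(t)=\Pi_k\tilde\beta_p(t)\,1(t\notin\hat{\mathcal T}).$$

**FE.3** With $c_\lambda=b_\lambda(t)1(2^{|\lambda|}<k)$, estimate the variance by

$$\hat s^2(t)=n^{-2}\sum_i(c^T\hat\Gamma^{-1}z_i)^2(Y_i-x_i^T\hat\theta)^2.$$

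## 3. Oracle Property

Write $X(\nu)=\int X\,d\nu$, and let $K$ be the covariance operator of $X$ on $[0,1]$. Let $\mathcal D$ be the Fourier multiplier $|\omega|^{2a}$ on $\mathbb R$. We use the following conditions.

**A1.** $\beta\in H^r[0,1]$ with $r>3/2$.

**A2.** The curves $X_i$, the errors $\varepsilon_i$ and the errors $\xi_{ij}$ form independent i.i.d. families. The errors are centered and have finite eighth moments, with $E\xi^2=1$ and $E\varepsilon^2=\sigma_\varepsilon^2>0$.

**A3.** $X$ is centered and continuous. For some $a>1/2$, $c>0$ and $C<\infty$, every finite signed measure $\nu$ satisfies

$$\{EX(\nu)^2\}^{1/2}\ge c\|\nu\|_{-a},\qquad \{EX(\nu)^8\}^{1/8}\le C\|\nu\|_{-a}.$$

**A4.** For each $t\in\mathcal S$ there are positive constants $\kappa,C,\delta_0$ such that

$$\|K\mathcal De-\kappa e\|_a\le C\delta\|e\|_a$$

whenever $e\in C^N(\mathbb R)$ is supported in $[t-\delta,t+\delta]$ and $\delta\le\delta_0$.

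Condition A3 is a link condition of the kind used by Johannes and Schenk (2009). It makes $K$ bounded and coercive from $H^{-a}$ to $H^a$. Condition A4 says that $K$ acts like a Matérn covariance near each target. Neither $K$ nor $\kappa$ is used by the procedure.

Section 5 verifies A3, and A4 at every interior point, in two cases.

* $X$ is stationary Gaussian with a continuous positive spectral density of the form $c|\omega|^{-2a}\{1+O(|\omega|^{-1})\}$ at infinity. This covers all Matérn processes, and the Ornstein–Uhlenbeck process has $a=1$.
* $X$ is Gaussian with covariance $v(s\wedge s')$, where $v(0)>0$ and $v'$ is positive and Lipschitz. Here $a=1$.

**Theorem 1.** *Assume A1–A3 and $m\ge q+2$.*

*(i) $\|\tilde\beta_{k_0}-\beta\|_\infty=O_p(\rho_0\sqrt{\log n})$.*

*(ii) With probability tending to one, $\mathcal T\subseteq\hat{\mathcal T}\subseteq\{t:|\beta(t)|\le2\tau_n\}$. In particular, the Lebesgue measure of $\hat{\mathcal T}\setminus\mathcal T$ tends to zero in probability.*

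**Theorem 2.** *Assume A1–A4 and $m\ge q+2$.*

*(i) $P\{\hat\beta(t)=0\text{ for all }t\in\mathcal T\}\to1$.*

*(ii) For each fixed $t\notin\mathcal T$,*

$$\{\hat\beta(t)-\beta(t)\}/\hat s(t)\xrightarrow{D}N(0,1).$$

*Here $\hat s(t)/s_n(t)\to1$ in probability for a deterministic sequence $s_n(t)$, with $s_n(t)\asymp\rho_1$ if $t\in\mathcal S$ and $s_n(t)\asymp\rho_0$ otherwise.*

*(iii) Let $t\in\mathcal S\setminus\mathcal T$, and let $\beta^{LS}$ be the least squares estimator over $V_d$ computed from the complete curves. If $m/w(k_1)\to\infty$, then*

$$\hat\beta(t)-\Pi_{k_1}\beta^{LS}(t)=o_p(\rho_1).$$

*(iv) For $t\in\mathcal S$, the bound $\hat\beta(t)-\beta(t)=O_p(\rho_1)$ is uniform over $\|\beta\|_r\le L$ with $|\beta(t)|>2\tau_n$, and over laws satisfying A2–A4 with common constants.*

For exact readings, $\rho_1\asymp\rho_*$ already at $m=q+2$. By (iii), the complete-curve asymptotic variance is also recovered as soon as $m\to\infty$, however slowly. If complete curves are available, one can take $\sigma=0$, $m=n$ and $\mathcal S=\emptyset$. This gives the rate $\rho_*$ at every non-null point without A4.

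For the lower bounds, call a schedule *sequential* if the $m$ times for subject $i$ are a possibly randomized function of the data on subjects $1,\dots,i-1$.

**Theorem 3.** *Assume A2 and A3 with $X$, $\varepsilon$ and $\xi$ Gaussian. Let $\beta_0$ satisfy A1, and let $\mathcal B=\{\beta:\|\beta-\beta_0\|_r\le L\}$ with $L>0$. Below, $\bar\beta$ is any estimator, $n$ is sufficiently large, and $c>0$ does not depend on $n$, the estimator or the schedule.*

*(i) Let $\beta_0(t)\ne0$. With complete curves and $K$ known,*

$$\sup_\beta P_\beta\{|\bar\beta(t)-\beta(t)|\ge c\rho_*\}\ge1/4,\tag{3.1}$$

*where the supremum is over those $\beta\in\mathcal B$ having the same null region as $\beta_0$.*

*(ii) Take any sequential schedule, with $K$ known, and take the supremum over $\mathcal B$. Then (3.1) holds with $\rho_1$ in place of $\rho_*$ at every $t$. For each $\epsilon>0$ it also holds with $\rho_0$ and $c=c(\epsilon)$ outside a set of $t$ of measure at most $\epsilon$. This set may depend on $n$ and the schedule.*

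*(iii) Let $\sigma=0$ and $m\le q+1$. Suppose that A4 holds at $t$ and $\beta_0(t)\ne0$. For every $C_0>0$ there are $\beta_n\in\mathcal B$ and Gaussian covariances $K_n$ such that, for every sequential schedule,*

$$\liminf_n\ \max_{(K',\beta)\in\{(K,\beta_0),(K_n,\beta_n)\}}P_{K',\beta}\{|\bar\beta(t)-\beta(t)|\ge C_0\rho_*\}\ge1/2.$$

*Moreover, $\beta_n\to\beta_0$ uniformly, and $K_n$ satisfies A3, and A4 at $t$, with constants tending to those of $K$.*

Theorems 2(iv) and 3(iii) show that $q+2$ is the least number of exact readings with which a sequential schedule attains $\rho_*$ uniformly at a target.

## 4. Discussion

The count $q+2$ has a simple explanation. A cluster of $q+1$ readings removes a local polynomial and isolates one fine-scale coefficient of the curve. One further reading measures how that coefficient covaries with the rest of the curve. Without it, a change in $\beta$ near the target can be hidden by a change in $K$.

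Our estimator differs from group SCAD. The eigenvalue condition of Zhou, Wang and Wang (2013) corresponds formally to $a=0$, so A3 replaces that condition and does not contain it. The tuning uses $a$, $r$ and $\sigma$, and we make no claim of adaptation. As in their theorem, the normal limits are for a fixed $\beta$. The lower bounds do not cover schedules that react to the current subject's own data.

## 5. Proofs

We identify $u=\sum u_\lambda b_\lambda\in V_p$ with its coefficient vector, so that the Euclidean norm $|u|$ equals $\|u\|_{-a}$. For $p\in\{k_0,d\}$ define

$$A(u)=\sum_\lambda\frac{u_\lambda^2w(2^{|\lambda|})}{\pi_\lambda},\qquad Q(u)=|u|^2+\frac{A(u)}m,$$

$$H=1+\frac{pw(p)}m,\qquad \Delta^2=\frac{p^{2a+2}H}n.$$

Since $\pi_\lambda\ge1/(3p)$ on the indices of $V_p$, we have $Q(u)\lesssim H|u|^2$. By (2.2), $k_1\ge k_0\gtrsim n^{1/(2r+4a)}$, so $\tau_n\to0$.

For $p=k_0$ we have $\Delta^2\asymp k_0^{2-2r}$. For $p=d$, the inequality $dw(d)\le k_1w(k_1)(d/k_1)^{2a}$ gives $\Delta^2\lesssim k_1^{3-2r+(4a+2)/M}$. Thus $\Delta\to0$ in both cases.

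By A3, the matrix $\Gamma=(\langle Kb_\lambda,b_{\lambda'}\rangle)$ has eigenvalues between positive constants. Let $\beta_p=\sum\theta_\lambda b_\lambda$ be the projection of $\beta$ on $V_p$ in the inner product $\langle K\cdot,\cdot\rangle$. Then

$$\|\beta_p-\beta\|_{-a}\lesssim\|\Pi_p\beta-\beta\|_{-a}\le p^{-r-a}\|\beta-\Pi_p\beta\|_r.$$

For $s>1/2$ and $f\perp V_k$, Cauchy–Schwarz gives $\|f\|_\infty\lesssim k^{1/2-s}\|f\|_s$. Together with (2.1), these bounds yield, for $k\le p$ and $k\to\infty$,

$$\|\Pi_k\beta_p-\beta\|_\infty\lesssim k^{1/2-r}\|\beta-\Pi_k\beta\|_r=o(k^{1/2-r}).\tag{5.1}$$

In particular $\|\beta_p\|_\infty\lesssim1$. Put $\eta=Y-x^T\theta$.

**Lemma 1.** *The measure $\mu_\lambda$ has mean $b_\lambda(s)\,ds$ and satisfies $\|\mu_\lambda\|_{-a}\lesssim1$. Its squared weights have a sum of order $2^{(2a-1)|\lambda|}$.*

*Proof.* The first term of $\mu_\lambda$ has the stated mean. The other terms have mean zero because $\int\psi_\lambda\ell_i=0$.

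Let $j=|\lambda|$. The $\ell_i$ are bounded on $I_\lambda$, and $\|b_\lambda\|_{L^1}\asymp2^{j(a-1/2)}$. This gives the order of the weights.

The norm bound is immediate for the finitely many scaling functions. In all other cases $\mu_\lambda$ annihilates polynomials of degree less than $q$, so Taylor's formula gives

$$|\langle\mu_\lambda,\psi_{\lambda'}\rangle|\lesssim2^{j(a-1/2)}2^{j'/2}\min\{1,2^{q(j'-j)}\},\qquad j'=|\lambda'|.$$

Only boundedly many of these coefficients are nonzero at each level. Hence

$$\|\mu_\lambda\|_{-a}^2\lesssim\sum_{i\in\mathbb Z}2^{i(1-2a)}\min(1,2^{2qi}),$$

which is finite because $1/2<a<q+1/2$. ∎

**Lemma 2.** *We have $Ezx^T=\Gamma$ and $Ez\eta=0$. For $u\in V_p$,*

$$E(u^Tz)^2\eta^2\asymp Q(u),\qquad E(u^Tz)^4\eta^4\lesssim pQ(u)^2,\qquad E(u^Tz)^2|x|^2\lesssim p^{2a+1}Q(u).$$

*Proof.* Given $(X,Y)$, the vectors $z$ and $x$ are independent, and both have coordinate means $X(b_\lambda)$. This proves the two identities.

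Write $u^Tz=X(\nu)+\sigma\sum_j\gamma_j\xi_j$, where the $\gamma_j$ are the weights given to the readings. Here $\nu$ is the average of $B$ independent copies of $\nu_1=u_\Lambda\mu_\Lambda/\pi_\Lambda$, and $E\nu_1=u$. Put

$$S^2=\|\nu\|_{-a}^2+\sigma^2\sum_j\gamma_j^2,$$

and let $S_1$ be the same quantity for a single block.

Jensen's inequality gives $E\|\mu_\lambda\|_{-a}^2\ge1$. With Lemma 1, it follows that

$$ES_1^2\asymp A(u),\qquad ES_1^4\lesssim\sum_\lambda u_\lambda^4w(2^{|\lambda|})^2\pi_\lambda^{-3}\lesssim pA(u)^2.$$

Since $B\asymp m$ and $A(u)\ge|u|^2$,

$$ES^2=(1-B^{-1})|u|^2+B^{-1}ES_1^2\asymp Q(u).$$

Expanding the fourth moment of a sum of independent Hilbert space vectors gives

$$ES^4\lesssim|u|^4+B^{-2}(ES_1^2)^2+B^{-3}ES_1^4\lesssim pQ(u)^2.$$

Now condition on the blocks. By A2, A3 and the Marcinkiewicz–Zygmund inequality, the $L^2$ and $L^8$ norms of $u^Tz$ are of order $S$. The $L^8$ norm of $\eta$ is bounded. The $L^8$ norm of $x_\lambda$ is at most $CB^{-1}\sum_l|b_\lambda(U_l)|$, which is independent of $S$ and has second moment $O(p^{2a})$. Hölder's inequality gives the three upper bounds.

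Finally, independence of $\varepsilon$ gives $E(u^Tz)^2\eta^2\ge\sigma_\varepsilon^2E(u^Tz)^2\gtrsim Q(u)$. ∎

**Lemma 3.** *Let $c\ne0$ be any deterministic sequence of vectors. Put $u=\Gamma^{-1}c$ and $s_n^2=n^{-1}E(u^Tz)^2\eta^2$, and define $\hat s$ from $c$ as in FE.3. Then*

$$c^T(\hat\theta-\theta)=\frac1n\sum_iu^Tz_i\eta_i+O_p(\Delta s_n).$$

*Moreover, $c^T(\hat\theta-\theta)/s_n\to N(0,1)$ in distribution, and $\hat s/s_n\to1$ in probability.*

*Proof.* Lemma 2 gives the following bounds, where $\|\cdot\|_F$ is the Frobenius norm:

$$\|\hat\Gamma-\Gamma\|_F=O_p(\Delta),\qquad |(\hat\Gamma-\Gamma)^Tu|=O_p(p^{a+1/2}s_n),\qquad \Big|\frac1n\sum_iz_i\eta_i\Big|=O_p(\sqrt{pH/n}).$$

Thus $\hat\Gamma^{-1}$ exists and is bounded with probability tending to one, and $|\hat\theta-\theta|=O_p(\Delta p^{-a-1/2})$. The expansion follows from the identity

$$c^T(\hat\theta-\theta)=\frac1n\sum_iu^Tz_i\eta_i-u^T(\hat\Gamma-\Gamma)(\hat\theta-\theta).\tag{5.2}$$

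The summands have kurtosis $O(p)=o(n)$. Lyapunov's theorem gives the normal limit. Chebyshev's inequality gives $\|u^Tz\eta\|_n^2/(ns_n^2)\to1$ in probability, where $\|\cdot\|_n$ is the empirical $L^2$ norm.

Put $\hat u=(\hat\Gamma^T)^{-1}c$, $\hat\eta=Y-x^T\hat\theta$ and $\bar\eta=|\eta|+p^{-a-1/2}|x|$. The bounds above imply $|\hat u-u|=O_p(p^{a+1/2}s_n)$. They also imply $|\hat\eta_i-\eta_i|\le O_p(\Delta)\bar\eta_i$ simultaneously in $i$. By Lemma 2,

$$\|u^Tz\bar\eta\|_n=O_p(\sqrt n\,s_n),\qquad \big\||z|\bar\eta\big\|_n=O_p(\sqrt{pH}).$$

Therefore $\|\hat u^Tz\hat\eta-u^Tz\eta\|_n=O_p(\Delta\sqrt n\,s_n)$, which proves $\hat s/s_n\to1$. ∎

**Lemma 4.** *Let $t\in\mathcal S$, $p=d$ and $k=k_1$, and take $c$ as in FE.3. Under A4, $u=\Gamma^{-1}c$ satisfies $A(u)\lesssim k^{2a+1}w(k)$.*

*Proof.* Let $e=e_{t,k}$, extended by zero, and let $v=\mathcal De$. Then

$$|v^{(l)}(s)|\lesssim k^{2a+1+l}(1+k|s-t|)^{-2a-1},\qquad l\le M.\tag{5.3}$$

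For $|s-t|\lesssim1/k$, this follows from (2.1) by Fourier inversion, since $N>M+2a+1$. For other $s$, it follows because the kernel of $\mathcal D$ away from the origin is a multiple, possibly zero, of $|s|^{-2a-1}$.

Let $j=|\lambda|$ and $y=2^j/k$. We claim that

$$|\langle v,\psi_\lambda\rangle|\lesssim\begin{cases}2^{j(2a+1/2)}(1+2^j|t_\lambda-t|)^{-2a-1},&y\le1,\\ 2^{-j/2}y^{-M}k^{2a+1}(1+k|t_\lambda-t|)^{-2a-1},&y>1.\end{cases}\tag{5.4}$$

The second case follows from (5.3) and the vanishing moments.

For the first case, take a smooth cutoff $\chi$ at scale $2^{-j}$, equal to one near $t$ and supported in $(0,1)$. The part $(1-\chi)\psi_\lambda$ obeys the bound because $|v(s)|\lesssim|s-t|^{-2a-1}$. The part $\chi\psi_\lambda$ vanishes unless $2^j|t_\lambda-t|\lesssim1$. In that event it contributes

$$|\langle e,\mathcal D(\chi\psi_\lambda)\rangle|\le\|e\|_{L^1}\|\mathcal D(\chi\psi_\lambda)\|_\infty\lesssim2^{j(2a+1/2)}.$$

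This proves (5.4). Summing it over level $j$ gives

$$\sum_{|\lambda|=j}2^{-2aj}\langle v,\psi_\lambda\rangle^2(1+2^j|t_\lambda-t|)^2\lesssim k^{2a+1}\begin{cases}y^{2a+1},&y\le1,\\ y^{2-2a-2M},&y>1.\end{cases}$$

By (2.3),

$$w(2^j)/\pi_\lambda\lesssim w(k)\max(y^{-1},y^{2a})(1+2^j|t_\lambda-t|)^2.$$

Since $M\ge2$, the resulting dyadic sums converge, and $A(\Pi_dv)\lesssim k^{2a+1}w(k)$.

Also by (5.4), $\|v-\Pi_dv\|_{-a}\lesssim k^{a+1/2}(k/d)^M\lesssim k^{a-1/2}$. Put $u^*=\Pi_dv/\kappa$. Condition A4 with $\delta=C/k$ then gives

$$\|e-Ku^*\|_a\lesssim k^{a-1/2}.$$

Now $\langle Ku,f\rangle=\langle e,f\rangle$ for all $f\in V_d$. Taking $f=u-u^*$ and using coercivity, we get $|u-u^*|\lesssim k^{a-1/2}$. Since $M>2a$,

$$A(u-u^*)\lesssim dw(d)k^{2a-1}\lesssim k^{2a+2a/M}w(k)\le k^{2a+1}w(k).$$

The lemma follows from $A(u)\le2A(u^*)+2A(u-u^*)$. ∎

**Proof of Theorem 1.** Take $p=k=k_0$, and let $\phi_1,\dots,\phi_k$ be the orthonormal scaling basis of $V_k$. For $f\in V_k$,

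$$\|f\|_\infty\lesssim\max_lk^{1/2}|\langle f,\phi_l\rangle|.$$

These $k$ functionals have coefficient vectors with $|c_l|\le k^{a+1/2}$, so $Q(\Gamma^{-1}c_l)\lesssim n\rho_0^2$. The remainders in (5.2) are simultaneously $O_p(\Delta^2)=O_p(k^{2-2r})$. This is $o_p(\rho_0)$ because $r>3/2$.

For the linear terms we use the Fuk–Nagaev inequality (Nagaev (1979)). It states that the mean $\bar\zeta$ of $n$ centered i.i.d. variables satisfies

$$P(|\bar\zeta|>y)\le Cn^{-3}y^{-4}E\zeta^4+2\exp(-cny^2/E\zeta^2).$$

Take $y=C_1\rho_0\sqrt{\log n}$. By Lemma 2, the sum of the $k$ probabilities is $O(k^2/n+kn^{-c'C_1^2})$, which tends to zero for large $C_1$. With (5.1), this proves (i).

The inclusions in (ii) hold on the event $\|\tilde\beta_{k_0}-\beta\|_\infty\le\tau_n$. The sets $\{0<|\beta|\le2\tau\}$ decrease to the empty set as $\tau\downarrow0$, which gives the last assertion. ∎

**Proof of Theorem 2.** Part (i) follows from Theorem 1(ii).

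For (ii), fix $t\notin\mathcal T$, and take $p,k,c$ from FE.2 and FE.3. With probability tending to one, $\hat\beta(t)=c^T\hat\theta$. By Lemma 3 and (5.1), it suffices to show that $Q(u)/n\asymp k^{1-2r}$ for $u=\Gamma^{-1}c$.

By (2.1), $|u|^2\asymp u^Tc\asymp k^{2a+1}$. Since $y^{2a-1}/w(y)$ increases with $y$,

$$\sum_\lambda c_\lambda^2/w(2^{|\lambda|})\lesssim k^{2a+1}/w(k).$$

Cauchy–Schwarz applied to $u^Tc$ therefore gives

$$A(u)\gtrsim k^{2a+1}w(k)\big/\max\{\pi_\lambda:c_\lambda\ne0\}.$$

If $t\in\mathcal S$, the maximum is at most one. Together with Lemma 4, this gives

$$Q(u)\asymp k_1^{2a+1}\{1+w(k_1)/m\}.$$

If $t\notin\mathcal S$, then (2.3) is $O(2^{-|\lambda|}/k_1)$ whenever $\psi_\lambda(t)\ne0$, with a constant depending on $t$. The maximum is thus $O(1/k_0)$. Together with $Q(u)\lesssim H|u|^2$, this gives

$$Q(u)\asymp k_0^{2a+1}\{1+k_0w(k_0)/m\}.$$

In both cases (2.2) completes the proof of (ii).

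For (iii), least squares corresponds to $z_\lambda=x_\lambda=X(b_\lambda)$. The bounds of Lemma 2 then hold with $Q(u)=|u|^2$, directly by A3. Hence Lemma 3 applies, with summands $X(u)\eta^\circ$, where $\eta^\circ=Y-X(\beta_d)$. The two summands differ by the centered variable

$$\{u^Tz-X(u)\}\eta+X(u)(\eta-\eta^\circ).$$

In the notation of Lemma 2, $E\{\|\nu-u\|_{-a}^2+\sigma^2\sum\gamma_j^2\}\lesssim A(u)/m$. The analogous quantity for $B^{-1}\sum_l\beta_d(U_l)\delta_{U_l}$, whose mean is $\beta_d$, is $O(1/m)$. Conditional Hölder inequalities thus bound the variance of the difference by $C\{A(u)+|u|^2\}/m$. By Lemma 4, the estimators differ by

$$O_p\big(\rho_1\sqrt{w(k_1)/m}\big)+O_p(\Delta\rho_1)=o_p(\rho_1).$$

For (iv), all moment bounds above depend only on the stated constants. The bias in (5.1) is at most $CLk^{1/2-r}$. Theorem 1(ii) is therefore uniform as well, and it gives $t\notin\hat{\mathcal T}$ with probability tending to one uniformly. ∎

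**Proof of Theorem 3.** We use the two-point method (Tsybakov (2009)). Suppose two parameters have values at $t$ that differ by at least $2\epsilon$, and their laws have Kullback–Leibler divergence $\mathrm{KL}$. Then under one of them, any estimator errs by at least $\epsilon$ with probability at least $(1-\sqrt{\mathrm{KL}/2})/2$. Below, $b>0$ is a small constant.

Let $K_k=\Pi_kK|_{V_k}$, and put $g_t=e_{t,k}-e_{t,k/R}$, where $R$ is a fixed power of two. By (2.1) and A3, if $R$ is large enough, then uniformly in $t$,

$$g_t(t)\asymp k,\qquad \langle e_{t,k},K_k^{-1}g_t\rangle\ge(c-CR^{-a-1/2})k^{2a+1}\gtrsim k^{2a+1}.\tag{5.5}$$

*Part (i).* Take $k\asymp n^{1/(2r+2a)}$ and $h=bk^{-r-1/2}g_t$. Then $\|h\|_r\lesssim b$ and $h(t)\asymp b\rho_*$. The function $h$ is supported within $C/k$ of $t$ and tends to zero uniformly. Thus $\beta_0+h$ has the same null region as $\beta_0$ for large $n$. The divergence is $n\langle Kh,h\rangle/(2\sigma_\varepsilon^2)\lesssim b^2$, which proves (i).

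*Part (ii).* Take $k\in\{k_0,k_1\}$, and put

$$h_t=bk^{-r-2a-1/2}K_k^{-1}g_t,\qquad f_t=Kh_t.$$

Then $\|h_t\|_r\lesssim b$ and $\|f_t\|_a\lesssim bk^{-r-a}$. By (5.5), $h_t(t)\gtrsim bk^{1/2-r}$. Also, $f_t$ belongs to $\mathcal F=\{f\in H^a:f\perp V_{k/R}\}$.

Fix the times $T$ of one subject, deleting repetitions if $\sigma=0$. Let $\Sigma$ be the covariance matrix of the readings, and put

$$J_T(f)=f(T)^T\Sigma^{-1}f(T).$$

This form has rank at most $m$, and A3 gives $J_T(f)\lesssim\|f\|_a^2$. If $\sigma>0$, we also have $J_T(f)\le\sigma^{-2}\sum_jf(T_j)^2$. Point evaluation on $(\mathcal F,\|\cdot\|_a)$ has squared norm $O(k^{1-2a})$. Hence, as a form on $\mathcal F$,

$$\operatorname{tr}J_T\lesssim m/w(k),\qquad \|J_T\|\lesssim\min\{1,m/w(k)\}.\tag{5.6}$$

The readings $W$ have the same law under $\beta_0$ and $\beta_0+h_t$. Given them, $Y$ is normal with mean $(K\beta)(T)^T\Sigma^{-1}W$ and variance

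$$\sigma_\varepsilon^2+\langle K\beta,\beta\rangle-J_T(K\beta)\in[\sigma_\varepsilon^2,C].$$

The difference of the two means has second moment $J_T(f_t)$. Since $f_t\in\mathcal F$, we have $|\langle\beta_0,f_t\rangle|\lesssim k^{-2r-2a}$. The two variances therefore differ by $O\{k^{-2r-2a}+J_T(f_t)^{1/2}\}$.

As $n\lesssim k^{2r+4a}$, we have $nk^{-4r-4a}\to0$. The chain rule now bounds the divergence for the whole sequential experiment by

$$\mathrm{KL}_t\le C\sum_{i=1}^nE_{\beta_0}J_{T_i}(f_t)+o(1).$$

For $k=k_1$, (5.6) and (2.2) give $\mathrm{KL}_t\le Cb^2+o(1)$. This proves the first assertion.

For $k=k_0$, note that $g_t=\sum\psi_\lambda(t)\psi_\lambda$, with the sum over $k/R\le2^{|\lambda|}<k$. The functions $2^{-a|\lambda|}\psi_\lambda$ in this range are orthonormal in $H^a$, and $KK_k^{-1}$ maps their span boundedly into $\mathcal F$. Thus, for every $T$,

$$\int_0^1J_T(f_t)\,dt=b^2k^{-2r-4a-1}\sum_\lambda J_T(KK_k^{-1}\psi_\lambda)\lesssim b^2k^{-2r-2a}\frac m{kw(k)}.$$

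The integral is also $O(b^2k^{-2r-2a})$. By (2.2), $\int_0^1\mathrm{KL}_t\,dt\le Cb^2+o(1)$. For small $b$, Markov's inequality gives $\mathrm{KL}_t\le1/2$ outside a set of measure at most $\epsilon$. This proves (ii).

*Part (iii).* We change $\beta$ near $t$ and offset the change by a rank-two change in $K$.

Choose a closed interval $I\subset(0,1)$ not containing $t$, and a smooth $\varphi$ supported in $I$ with $\langle\varphi,\beta_0\rangle=1$. Choose a nonzero smooth even $G$, supported in $[-1,1]$, with nonnegative Fourier transform. Then $\mathcal DG(0)>0$. With $k=\vartheta n^{1/(2r+2a)}$ and $\alpha=bk^{1/2-r-2a}$, put

$$g(s)=\alpha G\{k(s-t)\},\qquad h=\kappa^{-1}\mathcal Dg,$$

$$\beta_n=\beta_0+h,\qquad K_n=K-g\otimes\varphi-\varphi\otimes g.$$

Then $\|h\|_r\lesssim b$ and $h(t)\asymp\|h\|_\infty\asymp bk^{1/2-r}$. Fix $b$ so that $\beta_n\in\mathcal B$. Then fix $\vartheta$ so small that $h(t)\ge2C_0\rho_*$. With these choices, $\|g\|_a\asymp n^{-1/2}$ and $\|g\|_{L^1}=o(n^{-1/2})$.

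We first check the conditions on $K_n$. Since $\|g\|_a\to0$, it is a covariance satisfying A3 for large $n$. For $e$ as in A4, the rescaled Poincaré inequality gives

$$\|e\|_{L^1}\lesssim\delta^{a+1/2}\|e\|_a.\tag{5.7}$$

By the symmetry of $\mathcal D$,

$$\|(K_n-K)\mathcal De\|_a\lesssim(\|g\|_a+\|\mathcal Dg\|_\infty)\|e\|_{L^1}=o(1)\,\delta\|e\|_a.$$

Hence A4 also holds at $t$, and the constants converge as claimed.

Next we compare the moments involving $Y$. By A4, $\|Kh-g\|_a\lesssim\|g\|_a/k$. Therefore

$$K_n\beta_n-K\beta_0=(Kh-g)-g\langle\varphi,h\rangle-\varphi\langle g,\beta_n\rangle$$

has $H^a$ norm $o(n^{-1/2})$. The change in $\operatorname{Var}Y$ is

$$\langle K_n\beta_n-K\beta_0,\beta_n\rangle+\langle\beta_0,Kh-g\rangle+\langle\beta_0,g\rangle=o(n^{-1/2}).$$

The change in $\operatorname{Var}X(\nu)$ is $-2\nu(g)\nu(\varphi)$. We claim that, uniformly over measures $\nu$ with at most $q+1$ atoms,

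$$|\nu(g)\nu(\varphi)|\le o(n^{-1/2})\|\nu\|_{-a}^2.\tag{5.8}$$

If no atom lies in $I$, the left side is zero. Otherwise at most $q$ atoms lie outside $I$. Let $y_l$ be their positions in the variable $y=k(s-t)$, and put

$$\Omega(y)=\prod_{|y_l|>2}(1-y/y_l).$$

The function $G/\Omega$, extended by zero outside $[-1,1]$, has derivatives bounded independently of the atoms. Let $P_0$ be its interpolating polynomial at the nodes with $|y_l|\le2$, with $P_0=0$ if there are none. By Newton's formula, $P=\Omega P_0$ has uniformly bounded coefficients. It has degree at most $q-1$ and equals $G$ at every $y_l$.

Take a smooth $\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$. For a fixed integer $J$, put

$$F_j=P\,\chi(\cdot/2^j),\qquad F=J^{-1}\sum_{j=1}^JF_j.$$

Then $F=G$ at every $y_l$, because the cutoffs equal one on $[-1,1]$ and $P$ vanishes at the nodes outside that interval.

Let $|\cdot|_s$ be the homogeneous Sobolev norm on $\mathbb R$. Since $q-1/2\le a$, scaling gives $|F_j|_s\lesssim2^{j(a-s)}$ for $s\ge0$. For $j\le j'$, the inner product of order $a$ between $F_j$ and $F_{j'}$ is therefore at most

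$$|F_j|_{a-1/2}\,|F_{j'}|_{a+1/2}\lesssim2^{(j-j')/2}$$

in absolute value. Hence $|F|_a^2\lesssim1/J$.

For large $n$, the function $f(s)=\alpha F\{k(s-t)\}$ vanishes on $I$, so $\nu(g)=\nu(f)$. Moreover,

$$\|f\|_a^2\le(C/J+C_Jk^{-2a})\|g\|_a^2.$$

Letting $n\to\infty$ and then $J\to\infty$ proves (5.8).

Under $(K,\beta_0)$, we have $\operatorname{Var}\{X(\nu)+yY\}\asymp\|\nu\|_{-a}^2+y^2$ for all real $y$. The bounds above show that the covariance matrices of one subject's data under the two hypotheses have relative difference $o(n^{-1/2})$, uniformly in the times. Their dimension is at most $q+2$, so the Gaussian divergence is $o(1/n)$. By the chain rule, the total divergence tends to zero for every sequential schedule. This proves (iii). ∎

**Verification of the examples.** In the stationary case, let $f$ be the spectral density. Then

$$EX(\nu)^2=\int|\hat\nu|^2f\asymp\|\nu\|_{H^{-a}(\mathbb R)}^2.$$

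For $\nu$ carried by $[0,1]$, the right side is equivalent to $\|\nu\|_{-a}^2$. Gaussianity gives the eighth moment bound, so A3 holds.

For A4, let $K_{\mathbb R}$ be the covariance operator on the whole line. For a suitable $\kappa>0$, the multiplier of $K_{\mathbb R}\mathcal D-\kappa$ is $O\{(1+|\omega|)^{-1}\}$. Splitting the frequencies at $1/\delta$ and using (5.7), we get

$$\|K_{\mathbb R}\mathcal De-\kappa e\|_a^2\lesssim\delta^{1-2a}\|e\|_{L^1}^2+\delta^2\|e\|_a^2\lesssim\delta^2\|e\|_a^2.$$

The part of $\mathcal De$ outside $[0,1]$ has $L^2$ norm $O(\|e\|_{L^1})=O(\delta\|e\|_a)$. Since $K_{\mathbb R}$ is bounded from $L^2$ to $H^a$, A4 follows.

In the second example, the reproducing kernel Hilbert space has squared norm $f(0)^2/v(0)+\int(f')^2/v'$. This is equivalent to $\|f\|_1^2$, which gives A3. Here $\mathcal De=-e''$. The function $K\mathcal De-v'(t)e$ vanishes at zero and has derivative $\{v'-v'(t)\}e'$. Since $v'$ is Lipschitz, A4 holds with $\kappa=v'(t)$. ∎
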